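\documentclass{amsart}
\usepackage{amsmath, amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\ic}{ic}
\DeclareMathOperator{\ES}{S}
\DeclareMathOperator{\poly}{poly}

\title{When the Face Lattice Determines the Complexity of LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite set $X\subset\Z^d$ defines the problem of maximizing $c^Tx$ over $X$ for an input vector $c$.
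Maksimenko showed that the face lattice of $\conv X$ and the encoding size of $X$ do not determine the complexity of this problem.
We find the exact size of coordinates at which this phenomenon begins.
There are two sets in $\{0,1,2,3\}^d$ whose convex hulls are simple polytopes with the same normal fan, such that one problem takes $O(d)$ arithmetic operations and the other needs circuits, even nondeterministic ones, of size $\Omega(2^d/d)$.
In contrast, for every $X\subseteq\{0,1,2\}^d$ the face lattice determines the nondeterministic circuit complexity up to a polynomial factor.
Hence no polynomially solvable problem of polynomial encoding size has the face lattice of an NP-hard 0/1-problem, unless the polynomial hierarchy collapses.
For simple polytopes the same threshold holds for ordinary circuits.
\end{abstract}

\maketitle

\section{Introduction}

Fix a finite set $X\subset\Z^d$ with at least two points.
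As in~\cite{Maksimenko:2014}, the \emph{problem} $X$ is the following task.

\medskip

\textsc{Given} a vector $c\in\Z^d$.

\textsc{Find} the number $h_X(c)=\max\limits_{x\in X}c^Tx$.

\medskip

This is a linear program over the polytope $\conv X$.
The \emph{encoding size} of the problem is
\[
\ES(X)=\log_2\max_{x\in X}\|x\|_\infty .
\]
We call two problems \emph{combinatorially equivalent} if their polytopes have isomorphic face lattices.
Several invariants of the face lattice have been tried as measures of the complexity of $X$.
Among them are the diameter and the clique number of the graph, and the rectangle covering number.
Can any invariant succeed?

In 2014, A.~Maksimenko gave a negative answer for a wide class of invariants \cite[Theorem~7]{Maksimenko:2014}.
He constructed an intractable problem $X$ and a polynomially solvable problem $Y$ such that $f(X)\le f(Y)$ for every \emph{monotone} function $f$ of the face lattice and the encoding size.
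His set $X$ is a perturbed 0/1-set with coordinates of about $d^3$ bits, and $\conv Y$ is a cyclic polytope of dimension $2d$.
In 2016 he removed the monotonicity assumption~\cite{Maksimenko:2016}: there are two combinatorially equivalent problems of equal encoding size, one polynomial and the other exponential.
This is the strongest earlier result that we know.
The extension complexity $\xc(P)$, that is, the least number of facets of a polytope that projects onto $P$, is not a combinatorial invariant either, as polygons show~\cite{Fiorini:2012}.

The feasible solutions in combinatorial optimization, however, are usually 0/1-vectors or half-integral vectors.
To our knowledge, for bounded coordinates neither a pair as in~\cite{Maksimenko:2016} nor an obstruction to such a pair was known.
We show that the answer for sets $X\subseteq\{0,1,\dots,k\}^d$ changes between $k=2$ and $k=3$.

In Section~\ref{sec:cubes} we treat $k=3$.
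Here a single sequence of face lattices carries problems of arbitrary complexity.
The polytopes are simple and even share their normal fan.
A second example shows that the gap persists for easily recognizable sets $X$, provided that factoring is hard.

In Section~\ref{sec:incidence} we treat $k\le2$.
We introduce an invariant of the face lattice, the \emph{incidence complexity}.
Up to a polynomial factor, it equals the size of the smallest nondeterministic circuit for the problem.
So for 0/1-problems a correct combinatorial characteristic of complexity does exist.

The main theorem is stated in Section~\ref{sec:main}.
After a translation by $-\one=(-1,\dots,-1)$, its positive part covers all problems with $\ES(X)=0$, and its negative part has $\ES(X)=1$, which is the next possible value.
The same threshold $k=3$ was recently found by A.~Black~\cite{Black:2026} for a different question, the growth of monotone diameters.

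%
%

\section{Truncated Cubes}
\label{sec:cubes}

\subsection{Background}

As in~\cite{Maksimenko:2014}, intractability will mean a lower bound for Boolean circuits.
Gates have at most two arguments, and the \emph{size} of a circuit is the total number of its inputs, gates and outputs.
An integer is given by its sign and its binary digits.

A \emph{nondeterministic circuit} has additional inputs, called the guess, and an additional output that accepts or rejects.
It \emph{computes} a partial function $\varphi$ if two conditions hold:
an input has an accepted guess if and only if it lies in the domain of $\varphi$,
and every accepted guess produces the correct value of $\varphi$.
Such circuits can be used as subroutines: the composite circuit accepts only when all its parts do.

\begin{definition}
Let $\ell\ge1$.
We denote by $T_\ell(X)$ the least size of a circuit that computes $h_X(c)$ for all $c\in\Z^d$ with $\|c\|_\infty<2^\ell$.
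We denote by $N_\ell(X)$ the least size of a nondeterministic circuit for the same function.
\end{definition}

Both quantities are nondecreasing in $\ell$, and $N_\ell(X)=O(T_\ell(X))$.
A polynomial bound on $N_\ell$ says that the optimal value can be certified from both sides, so that the decision version of the problem lies in $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$.
Throughout, $\poly(\cdot)$ stands for a fixed polynomial that does not depend on the problems under consideration, and $[d]=\{1,\dots,d\}$.

The \emph{cone} of a vertex of a polytope consists of all $c\in\R^d$ that are maximized at this vertex.
These cones and their faces form the \emph{normal fan}, which determines the face lattice.

We will use the following general form of the counting bound of T.~Rothvoss~\cite{Rothvoss:2013}.

\begin{theorem}[{\cite[Theorem~1]{Averkov:2018}}]
\label{th:AKW}
Let $\mathcal P$ be a finite family of at least two polytopes of positive dimension in $\R^d$.
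Suppose that they lie in the Euclidean ball of radius $\rho$ about the origin and have pairwise Hausdorff distances at least $\Delta>0$.
Then
\[
\max_{P\in\mathcal P}\xc(P)^2\ge
\frac{\log_2|\mathcal P|}{8d\bigl(1+\log_2(2\rho/\Delta)+\log_2\log_2|\mathcal P|\bigr)} .
\]
\end{theorem}

\subsection{Examples}

Let $d\ge2$.
For $u\in\{0,1\}^d$ let $|u|$ be the number of ones in $u$.
We write $E_d$ and $O_d$ for the sets of vectors $u$ with even and with odd $|u|$.
For $c\in\R^d$ we define $u(c)\in\{0,1\}^d$ by the rule that $u(c)_i=1$ if and only if $c_i>0$, and we put $c_i^+=\max\{c_i,0\}$.

Cutting off the odd corners of a cube is a classical construction~\cite{Jeroslow:1975}.
We apply it to $[0,3]^d$, where each cut can be made at one of two depths.
The depths will store a Boolean function.
The idea of storing such a function in the feasible set and reading it with $\pm1$-vectors $c$ is taken from~\cite{Maksimenko:2014}.

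Take any function $t\colon O_d\to\{1,2\}$ and extend it by $t=0$ on $E_d$.
Let $e_1,\dots,e_d$ be the unit vectors, and put
\[
x(u,i)=3u+t(u)(1-2u_i)e_i,
\qquad
X_t=\bigl\{x(u,i)\mid u\in\{0,1\}^d,\ i\in[d]\bigr\}.
\]
Then $X_t\subset\{0,1,2,3\}^d$, $|X_t|=(d+1)2^{d-1}$ and $\ES(X_t)=\log_23$.

\begin{lemma}
\label{lem:fan}
The set $X_t$ is the vertex set of a simple $d$-polytope whose normal fan does not depend on $t$.
Moreover,
\begin{equation}
\label{eq:support}
h_{X_t}(c)=3\sum_{i=1}^d c_i^+-t\bigl(u(c)\bigr)\min_{i\in[d]}|c_i| .
\end{equation}
\end{lemma}

\begin{proof}
Call $c\in\R^d$ generic if the numbers $|c_j|$ are nonzero and distinct.
Let $c$ be generic, let $u=u(c)$, and let $i$ be the index of the smallest $|c_j|$.
For $z\in[0,3]^d$ we have
\begin{equation}
\label{eq:loss}
c^Tz=3\sum_j c_j^+-\sum_j|c_j|\,|z_j-3u_j| .
\end{equation}
If $u$ is even, the unique maximizer in $X_t$ is $3u=x(u,i)$.

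Let $u$ be odd.
At the point $x(u,j)$ the last sum in~\eqref{eq:loss} equals $t(u)|c_j|$.
For $z=x(u',j)$ with $u'\ne u$, the distance $\|z-3u\|_1$ is at least $3$ if $u'$ is even, and at least $6-2$ if $u'$ is odd.
At such a point the last sum is at least $3|c_i|>t(u)|c_i|$.
So the unique maximizer is again $x(u,i)$.

This shows that every point of $X_t$ is a vertex, and it proves~\eqref{eq:support} for generic $c$.
The right-hand side of~\eqref{eq:support} is continuous, because $\min_i|c_i|$ vanishes wherever $u(c)$ changes.
Hence~\eqref{eq:support} holds for all $c$.

The cone of a vertex is the closure of the set of generic vectors maximized there.
For even $u$, the cone of $3u$ is therefore an orthant.
For odd $u$, the cone of $x(u,i)$ is given by
\[
0\le(2u_i-1)c_i\le(2u_j-1)c_j,\qquad j\ne i.
\]
These cones do not depend on $t$, and each is defined by $d$ linearly independent inequalities.
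Thus the polytope is $d$-dimensional and simple.
\end{proof}

\begin{lemma}
\label{lem:gap}
If $t=1$ on $O_d$, then the problem $X_t$ is solvable with $O(d)$ additions, subtractions and comparisons, and $\xc(\conv X_t)\le6d$.
On the other hand, there is a function $t$ with
\[
N_1(X_t)=\Omega(2^d/d)
\qquad\text{and}\qquad
\xc(\conv X_t)=\Omega(2^{d/2}/d).
\]
\end{lemma}

\begin{proof}
Let $t=1$ on $O_d$.
The algorithm is given by~\eqref{eq:support}.
A best even vector for $c$ is either $u(c)$ or is obtained from it by changing a coordinate with the smallest $|c_i|$.
Hence $h_{E_d}(c)=\sum_ic_i^+-t(u(c))\min_i|c_i|$.
Comparing support functions, we get
\[
\conv X_t=[0,2]^d+\conv E_d .
\]
The polytope $\conv E_d$ is a projection of the unit flow polytope of an acyclic network with at most $4d$ arcs, whose nodes record the parity of $u_1+\dots+u_i$ (see~\cite{Carr:2005}).
The product of this flow polytope with $[0,2]^d$ has at most $6d$ facets and projects onto $\conv X_t$.

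Now consider all $2^{2^{d-1}}$ functions $t$.
By~\eqref{eq:support},
\begin{equation}
\label{eq:read}
h_{X_t}(2u-\one)=3|u|-t(u).
\end{equation}
So different functions $t$ need different circuits.
There are at most $2^{O(s\log s)}$ nondeterministic circuits of size at most $s$.
Hence, for some absolute constant $\varepsilon>0$, at least half of the functions $t$ satisfy $N_1(X_t)\ge\varepsilon2^d/d$.

Let $\mathcal P$ be the family of the corresponding polytopes.
They lie in the ball of radius $\rho=3\sqrt d$.
By~\eqref{eq:read}, the support functions of any two of them differ by $1$ at a vector of length $\sqrt d$, so we may take $\Delta=1/\sqrt d$.
Since $2^{d-1}-1\le\log_2|\mathcal P|\le2^{d-1}$, Theorem~\ref{th:AKW} gives a polytope $P\in\mathcal P$ with $\xc(P)^2=\Omega(2^d/d^2)$.
\end{proof}

\begin{example}
\label{ex:language}
Let $\Lambda$ be any set of binary words.
For $u\in O_d$ put $t(u)=2$ if $u_1\dots u_{d-1}\in\Lambda$, and $t(u)=1$ otherwise.
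By~\eqref{eq:support} and~\eqref{eq:read}, the resulting sequence of problems and the language $\Lambda$ reduce to each other in polynomial time, with one query.
So the same face lattices carry explicit NP-hard, EXP-hard and undecidable problems.
\end{example}

In these examples it is already hard to recognize the points of $X_t$.
In the next one, a vertex has exponentially many possible positions, and checking a position may be much easier than finding it.
For $n\ge2$, $m\ge1$ and $g\colon O_n\to\{1,2\}^m$ put
\[
W_g=\bigl(E_n\times\{0,3\}^m\bigr)\cup\{w_u\mid u\in O_n\},
\qquad\text{where } w_u=(u,g(u)).
\]

\begin{theorem}
\label{th:ears}
The set $W_g$ is the vertex set of a polytope whose face lattice does not depend on $g$.
The problem $W_g$ and the evaluation of $g$ reduce to each other in polynomial time.
\end{theorem}

\begin{proof}
We list the sets of maximizers of all vectors $(a,b)\in\R^n\times\R^m$, identifying $w_u$ with its label $u$.
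For $b=0$ the set of maximizers does not depend on $g$.

Let $b\ne0$, and let $A$ be the set of maximizers within $E_n\times\{0,3\}^m$.
It does not change when $b$ is multiplied by a positive number.
The value at $w_u$ minus the value on $A$ equals $\gamma_u-\delta_u$, where
\[
\gamma_u=a^Tu-h_{E_n}(a),
\qquad
\delta_u=3\sum_jb_j^+-b^Tg(u)>0 .
\]
If $\gamma_u>0$, then $u$ is strictly better for $a$ than all its neighbors in the cube $[0,1]^n$, and so $u=u(a)$.
Thus at most one odd $u$ has $\gamma_u>0$.
If there is none, the set of maximizers is $A$.
If there is one, this set is $\{w_u\}$, $A\cup\{w_u\}$ or $A$, according as $\delta_u$ is less than, equal to or greater than $\gamma_u$.
Whatever $g$ is, all three cases occur among the vectors $(a,\lambda b)$ with $\lambda>0$.

So the family of all sets of maximizers does not depend on $g$, and neither does the face lattice.
The vector $(2u-\one,0)$ singles out $w_u$, and the vector $(2u-\one,\,2y-3\cdot\one)$ singles out $(u,y)\in E_n\times\{0,3\}^m$.
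Hence all points of $W_g$ are vertices.

To find $h_{W_g}(a,b)$ it suffices to compute $h_{E_n}(a)+3\sum_jb_j^+$ and, if $u(a)$ is odd, to compare it with the value at $w_{u(a)}$.
Conversely, for $u\in O_n$ and $j\in[m]$,
\[
h_{W_g}\bigl(3(2u-\one),e_j\bigr)=3|u|+g(u)_j ,
\]
because every point other than $w_u$ has value at most $3(|u|-1)+3$.
\end{proof}

\begin{example}
\label{ex:factoring}
Let $m=n^2$, and read $u_1\dots u_{n-1}$ as a binary integer $M$.
Let $g(u)-\one$ list the prime factors of $M+1$ with multiplicities, in nondecreasing order, in blocks of $n$ bits padded with zero blocks.
Primality is decidable in polynomial time~\cite{Agrawal:2004}, and therefore so is membership in $W_g$.
The problem $W_g$ is polynomially equivalent to factoring integers.
Yet it is combinatorially equivalent to the polynomially solvable problem given by a constant $g$.
\end{example}

%
%

\section{Incidence Complexity}
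\label{sec:incidence}

\subsection{Background}

R.~Karp and C.~Papadimitriou~\cite{Karp:1982} proved that the polytopes of an NP-hard problem cannot be described by an NP-recognizable system of inequalities, unless $\mathrm{NP}=\mathrm{coNP}$.
The reason is that duality turns such a system into certificates of optimality.
We will use their certificates.
Our starting point, however, is an unlabeled incidence matrix, which contains neither inequalities nor coordinates.

A \emph{naming} of a polytope $P$ consists of two sets of words $A\subseteq\{0,1\}^r$ and $B\subseteq\{0,1\}^s$, a map $v$ of $A$ onto the set of vertices, and a map $F$ of $B$ onto the set of facets.
A vertex or a facet may have several names.
The \emph{incidence function} of the naming is the partial function with domain $A\times B$ that equals $1$ at $(\alpha,\beta)$ if $v(\alpha)\in F(\beta)$, and $0$ otherwise.

\begin{definition}
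The \emph{incidence complexity} $\ic(P)$ is the least size of a nondeterministic circuit that computes the incidence function of some naming of $P$.
\end{definition}

Clearly, $\ic(P)$ depends only on the isomorphism type of the face lattice.
Note that the circuit accepts a pair of words only if both are names.

\subsection{Two Bounds}

First we show that the incidence complexity bounds the complexity of every problem from below.

\begin{lemma}
\label{lem:lower}
Let $Y\subset\Z^m$ and $\ell>m\,(\ES(Y)+\log_2m+1)$.
Then
\[
\ic(\conv Y)\le\poly(m,\ell)\,N_\ell(Y).
\]
\end{lemma}

\begin{proof}
Put $Q=\conv Y$, $D=\dim Q$, $R=2^{\ES(Y)}$ and $H=(m-1)!\,(2R)^{m-1}$.
Call an integer vector \emph{short} if its entries are at most $H$ in absolute value.
We have $mH\le(2mR)^m<2^\ell$.
Any $m-1$ linearly independent integer vectors with entries in $[-2R,2R]$ are orthogonal to a nonzero short vector, namely the vector of their signed maximal minors.

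Let $L$ be the linear space parallel to $\aff Q$.
Take a basis of $L$ consisting of differences of points of $Y$, and complete it to a basis of $\R^m$ by unit vectors $e_j$, $j\in J$.
Omitting one $e_j$ at a time, we obtain $m-D$ linearly independent short vectors orthogonal to $L$.

For a facet of $Q$, take $D-1$ independent differences of its vertices together with all $e_j$, $j\in J$.
A nonzero short vector orthogonal to them is constant on the facet but not on $Q$.
After a possible change of sign, its set of maximizers in $Q$ is exactly this facet.
Every vertex lies on $D$ facets whose vectors are independent as linear functions on $L$.
Adding the $m-D$ vectors found above, we see that every vertex maximizes $m$ linearly independent short vectors.

We name a vertex by its coordinates.
We name a facet by any integer vector $c$ with $\|c\|_\infty<2^\ell$ whose set of maximizers is this facet.
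Values of $h_Y$ are computed below by copies of a nondeterministic circuit of size $N_\ell(Y)$.

\emph{Vertex test.}
Given an integer point $y\in[-R,R]^m$, guess short vectors $c_1,\dots,c_m$ and put $c_0=c_1+\dots+c_m$.
Check that $c_1,\dots,c_m$ are linearly independent and that $h_Y(c_i)=c_i^Ty$ for $i=0,1,\dots,m$.
Every vertex passes this test with a suitable guess.
Conversely, suppose that $y$ passes it, and let $z\in Q$ maximize $c_0$.
Then $\sum_{i\ge1}c_i^Tz=\sum_{i\ge1}h_Y(c_i)$, so $c_i^Tz=h_Y(c_i)=c_i^Ty$ for every $i$.
Hence $z=y$.
Thus $y$ is the unique maximizer of $c_0$, and it is a vertex.

\emph{Facet test.}
Given $c$, guess points $y_0,\dots,y_D$ and apply the vertex test to each.
Check that they are affinely independent and that
\[
c^Ty_0<c^Ty_1=\dots=c^Ty_D=h_Y(c).
\]
Some guess passes if and only if the maximizers of $c$ form a facet.

On an input $(y,c)$, our circuit runs both tests and reports whether $c^Ty=h_Y(c)$.
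It consists of $O(m^2)$ copies of the circuit for $h_Y$ and $\poly(m,\ell)$ further nodes.
\end{proof}

By Lemmas~\ref{lem:fan} and~\ref{lem:gap}, the reverse inequality fails for subsets of $\{0,1,2,3\}^d$.
The two extreme values of a coordinate are attained on faces, but the face lattice cannot tell the two middle values apart.
With only one middle value there is nothing to tell apart.
(For a special family of 0/1-polytopes, coordinates were recovered from the combinatorial type by Sarangarajan and Ziegler~\cite[Proposition~8]{Ziegler:2000}.)

\begin{lemma}
\label{lem:coordinates}
Let $X\subseteq\{0,1,2\}^d$ and $P=\conv X$.
For every $i\in[d]$ and $e\in\{0,2\}$ there is a set $\mathcal F_{i,e}$ of at most $d+1$ facets with the following property:
a vertex $x$ of $P$ has $x_i=e$ if and only if it lies on all facets in $\mathcal F_{i,e}$.
Consequently, the incidences of a vertex with these facets determine all its coordinates.
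\end{lemma}

\begin{proof}
Since $0\le x_i\le2$ on $P$, the set $G=\{x\in P\mid x_i=e\}$ is a face, possibly empty or equal to $P$.
Start with the face $P$.
As long as the current face is larger than $G$, intersect it with a facet that contains $G$ but does not contain the current face.
The dimension drops each time, so at most $d+1$ facets are used.
Finally, a coordinate that is neither $0$ nor $2$ equals $1$.
\end{proof}

\begin{lemma}
\label{lem:upper}
Let $X\subseteq\{0,1,2\}^d$ and $\ell\ge1$.
Then
\[
N_\ell(X)\le\poly(d,\ell)\,\ic(\conv X).
\]
\end{lemma}

\begin{proof}
Put $P=\conv X$ and $D=\dim P$.
Fix a naming of $P$ and a circuit $C$ of size $\ic(P)$ for its incidence function.
Fix one name for each facet in the sets $\mathcal F_{i,e}$.
By Lemma~\ref{lem:coordinates}, $O(d^2)$ copies of $C$ with these names built in compute the coordinates of $v(\alpha)$ from any vertex name $\alpha$.

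Choose a projection $\pi$ onto $D$ of the coordinates that is injective on $\aff P$.
Let $z\mapsto Mz+b$ be its inverse on $\aff P$.
Let $p$ be the barycenter of $D+1$ affinely independent points of $\pi(X)$; it is an interior point of $\pi(P)$.
By Cramer's rule, $M$ is a rational matrix of bit size $\poly(d)$.
We build $M$ and $p$ into the circuit.
Maximizing $c$ over $P$ is the same as maximizing $\bar c=M^Tc$ over $\pi(P)$, up to an additive constant.

On an input $c$, the circuit guesses words $\alpha$, $\beta_j$ and $\alpha_{jk}$ for $j,k\in[D]$, and does the following.
\begin{enumerate}
\item Using $C$, it checks that these words are names, and that $v(\alpha)$ and $v(\alpha_{jk})$ lie on $F(\beta_j)$ for all $j,k$.
\item It computes the coordinates of these vertices.
For every $j$ it checks that $v(\alpha_{j1}),\dots,v(\alpha_{jD})$ are affinely independent.
\item For every $j$ it computes an equation $a_j^Tz=\gamma_j$ of the hyperplane through the projections of these $D$ vertices, with the sign chosen so that $a_j^Tp<\gamma_j$.
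\item It checks that $a_1,\dots,a_D$ are linearly independent and that the solution of $\bar c=\sum_j\lambda_ja_j$ is nonnegative.
Then it accepts and outputs $c^Tv(\alpha)$.
\end{enumerate}

Suppose that a guess is accepted.
The $j$th hyperplane is the affine hull of the facet $\pi(F(\beta_j))$.
So the inequality $a_j^Tz\le\gamma_j$ is valid for $\pi(P)$ and tight at $\pi(v(\alpha))$.
Since $\bar c$ is a nonnegative combination of the $a_j$, the vertex $v(\alpha)$ is optimal, and the output is correct.

Conversely, let $x$ be an optimal vertex.
The cone of $\pi(x)$ contains $\bar c$.
It is $D$-dimensional and is generated by the outer normals of the facets through $\pi(x)$.
By Carath\'eodory's theorem, $\bar c$ is a nonnegative combination of linearly independent normals among these, and we may complete them to $D$ independent ones.
Each of these facets has $D$ affinely independent vertices.
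So some guess is accepted.

The circuit contains $O(d^4)$ copies of $C$, and no name is longer than the size of $C$.
The linear algebra takes $\poly(d,\ell)$ further nodes.
\end{proof}

\subsection{Simple Polytopes}

For simple polytopes no guessing is needed.
We walk along the graph of one polytope and evaluate the objective function on the other.
For $Y\subset\Z^m$ put
\[
\ell_Y=\bigl\lceil(m+\ES(Y)+1)^\kappa\bigr\rceil ,
\]
where $\kappa$ is a sufficiently large absolute constant.

\begin{lemma}
\label{lem:simple}
Let $X\subseteq\{0,1,2\}^d$ and $Y\subset\Z^m$ be combinatorially equivalent problems with simple polytopes.
Then for every $\ell\ge1$,
\[
T_\ell(X)\le\poly(d,\ell,\ell_Y)\,T_{\ell_Y}(Y).
\]
\end{lemma}

\begin{proof}
Put $P=\conv X$, $Q=\conv Y$, $D=\dim Q$ and $R=2^{\ES(Y)}$.
Fix an isomorphism of the face lattices.
We describe a polynomial algorithm for $X$ that uses an oracle for $h_Y$ and a polynomial amount of fixed data.

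\emph{Step 1: an optimal vertex of $Q$.}
Let $M=2R+1$.
For $a\in\Z^m$ put $a'=M^ma+(1,M,\dots,M^{m-1})$.
For $y\in Y$ we have
\[
a'^Ty=M^m a^Ty+\sum_{i=1}^mM^{i-1}y_i ,
\]
and the last sum is at most $(M^m-1)/2$ in absolute value.
The coordinates $y_i$ are the lowest digits of $a'^Ty$ in the balanced base $M$.
Hence $a'$ has a unique maximizer.
It is a vertex, it maximizes $a$, and it can be read from $h_Y(a')$.

\emph{Step 2: a pivot in $Q$.}
Suppose that we know a vertex $y$ and its neighbors $y^1,\dots,y^D$.
We find the neighbors of $y^1$.
By linear algebra, compute an integer $q>0$ and affine functions $\xi_1,\dots,\xi_D$ with integer coefficients such that
\[
\xi_i(y)=0,\qquad \xi_i(y^i)=q,\qquad \xi_i(y^j)=0\quad(j\ne i).
\]
These functions are nonnegative on $Q$, because $Q-y$ lies in the cone generated by the vectors $y^j-y$.
Compute also an integer $K$ that bounds them on $[-R,R]^m$.

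For $j\ne1$, the equations $\xi_i=0$, $i\notin\{1,j\}$, define a $2$-face $G_j$ containing the edge $yy^1$.
Let $w^j$ be the neighbor of $y^1$ in $G_j$ other than $y$.
Two of these faces meet only in the edge $yy^1$.
So $y,w^2,\dots,w^D$ are distinct, and they are all the neighbors of $y^1$.
Step~1 also finds optimal vertices of $G_j$: it suffices to subtract $\mu\sum_{i\notin\{1,j\}}\xi_i$ from the objective function, where the integer $\mu$ exceeds its variation on $[-R,R]^m$.

In the coordinates $(\xi_1,\xi_j)$, the polygon $G_j$ lies in the upper half-plane and has the edge from $y=(0,0)$ to $y^1=(q,0)$.
Hence, among its remaining vertices, $w^j$ is the unique maximizer of the ratio
\[
r=(\xi_1-q)/\xi_j .
\]
The values of $r$ at these vertices lie in $[-K,K]$, and distinct values differ by at least $K^{-2}$.
For a rational $\lambda$, the function $\xi_1-q-\lambda\xi_j$ is positive at a vertex of $G_j$ exactly when this vertex differs from $y,y^1$ and has $r>\lambda$.
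So one optimization over $G_j$, after clearing the denominator, decides whether $\lambda<r(w^j)$.
In $O(\log K+1)$ steps of bisection we find $\lambda$ with $r(w^j)-K^{-2}<\lambda<r(w^j)$.
For this $\lambda$ the optimal vertex is $w^j$.

All numbers in a pivot are computed afresh from $y,y^1,\dots,y^D$, and their lengths are polynomial in $m$ and $\ES(Y)$.
Thus the entries of all oracle queries have at most $\ell_Y$ digits.

\emph{Step 3: from $Q$ to $P$.}
The fixed data consist of $R$, one vertex of $Q$ with its neighbors, and equations of the facets of $Q$ that correspond to the facets in the sets $\mathcal F_{i,e}$.
These equations have polynomial length, as in the proof of Lemma~\ref{lem:lower}.
By Lemma~\ref{lem:coordinates}, from any vertex of $Q$ we can compute the corresponding vertex of $P$.
Together with Step~2, this lets us walk along the graph of $P$, always knowing the coordinates of the current vertex and of all its neighbors.

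\emph{Step 4: a short walk.}
We use bit scaling, as in~\cite{Schulz:1995,DelPia:2022}.
For $k=\ell,\ell-1,\dots,0$ put $c^{(k)}=\lfloor c/2^k\rfloor$, and move to a better neighbor for $c^{(k)}$ as long as there is one.
Each phase ends at an optimal vertex for $c^{(k)}$.
We have $c^{(\ell)}\in\{-1,0\}^d$ and $c^{(k)}-2c^{(k+1)}\in\{0,1\}^d$.
Since $P\subseteq[0,2]^d$, each phase starts within $2d$ of its optimal value, and so it takes at most $2d$ pivots.
The last phase solves the problem for $c^{(0)}=c$.

It remains to convert the algorithm into a circuit and to replace every oracle call by a circuit of size $T_{\ell_Y}(Y)$.
\end{proof}

%
%

\section{The Main Result}
\label{sec:main}

By a \emph{combinatorial characteristic} of a problem $X\subset\Z^d$ we mean any function of $d$, $\ES(X)$ and the isomorphism type of the face lattice of $\conv X$.
Neither monotonicity nor computability is required.

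\begin{theorem}
\label{th:main}
\leavevmode
\begin{enumerate}
\item[(a)]
For every $d\ge2$ there are sets $X,Y\subset\{0,1,2,3\}^d$ such that $f(X)=f(Y)$ for every combinatorial characteristic $f$, while for all $\ell\ge1$
\begin{align*}
T_\ell(Y)&=O\bigl(d(\ell+\log d)\bigr), & \xc(\conv Y)&\le6d,\\
N_\ell(X)&=\Omega(2^d/d), & \xc(\conv X)&=\Omega(2^{d/2}/d).
\end{align*}
They are the vertex sets of two simple polytopes with the same normal fan.

\item[(b)]
For every $X\subseteq\{0,1,2\}^d$ and every $\ell>d(\log_2d+2)$,
\[
\frac{\ic(\conv X)}{\poly(d,\ell)}\le N_\ell(X)\le\poly(d,\ell)\,\ic(\conv X).
\]

\item[(c)]
Let $X\subseteq\{0,1,2\}^d$ be combinatorially equivalent to an arbitrary problem $Y\subset\Z^m$.
Then for all $\ell\ge1$,
\[
N_\ell(X)\le\poly(d,\ell,\ell_Y)\,N_{\ell_Y}(Y).
\]
If the polytopes are simple, the same holds with $T$ in place of $N$.
\end{enumerate}
\end{theorem}

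\begin{proof}
For (a), take the two problems of Lemma~\ref{lem:gap}.
They have the same encoding size, and by Lemma~\ref{lem:fan} they have the same normal fan.
Formula~\eqref{eq:support} for $Y$ uses $O(d)$ additions, subtractions and comparisons of numbers with $O(\ell+\log d)$ digits, which gives the bound on $T_\ell(Y)$.

Part (b) follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper}, because $\ES(X)\le1$.

In (c) we have $\ic(\conv X)=\ic(\conv Y)$.
Apply Lemma~\ref{lem:upper} to $X$, and Lemma~\ref{lem:lower} to $Y$ with the length $\ell_Y$.
The last assertion is Lemma~\ref{lem:simple}.
\end{proof}

By (c), the number $3$ in (a) cannot be replaced by $2$.
This remains so even if the easy problem is allowed coordinates of polynomial length.
The lower bound on $N_\ell(X)$ in (a) is within a polynomial factor of the cost of examining all points of $X$.

Let us state the consequence for NP-hard problems.
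We call a sequence of problems $X_n$ NP-hard if the function $(1^n,c)\mapsto h_{X_n}(c)$ is NP-hard under polynomial Turing reductions.

\begin{corollary}
\label{cor:NP}
Let $X_n\subseteq\{0,1,2\}^{d_n}$ be an NP-hard sequence, and let $Y_n\subset\Z^{m_n}$ be combinatorially equivalent to $X_n$.
Suppose that $d_n$, $m_n$ and $\ES(Y_n)$ are bounded by a polynomial in $n$.
If the problems $Y_n$ are polynomially solvable, even by circuits, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ and the polynomial hierarchy collapses to its third level.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main}(c), $N_\ell(X_n)$ is bounded by a polynomial in $n$ and $\ell$.
Take a polynomial reduction of satisfiability to the problems $X_n$, and answer its queries by these nondeterministic circuits.
Some guess is accepted by all of them, and for every such guess all answers are correct.
Accept if, in addition, the reduction declares the formula unsatisfiable.
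We obtain nondeterministic circuits of polynomial size for unsatisfiability.
Thus $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which implies the collapse by Yap's theorem~\cite{Yap:1983}.
\end{proof}

The corollary applies, for instance, to the travelling salesman polytopes, the cut polytopes and the boolean quadratic polytopes.
Unless the hierarchy collapses, their face lattices alone force intractability in every integer realization of polynomial size.
By Example~\ref{ex:language}, this is false for NP-hard problems with coordinates in $\{0,1,2,3\}$.

\section{Concluding Remarks}

The characteristic $\ic$ is not monotone under embeddings of face lattices, and no characteristic satisfying Theorem~\ref{th:main}(b) can be.
Indeed, there are $2^{2^{\Omega(d)}}$ matroids on $d$ elements~\cite{Knuth:1974}.
By counting, the independent sets of some of them form a 0/1-problem $X$ with $N_1(X)=2^{\Omega(d)}$.
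The nonincident vertex--facet pairs of $\conv X$ can be covered by $r=O(d^2)$ rectangles that consist of such pairs~\cite[Proposition~2]{Kaibel:2016}.
Sending a face to the set of rectangles that involve one of its vertices embeds the face lattice into that of a simplex with $r$ vertices (cf.~\cite{Fiorini:2013}).
The standard simplex, however, is an easy 0/1-problem.
So for 0/1-problems the monotone characteristics do fail, in the spirit of~\cite{Maksimenko:2014}, but the assumption of monotonicity cannot be dropped.

Two questions remain open.
For ordinary circuits we have proved Theorem~\ref{th:main}(c) only for simple polytopes.

\begin{question}
Does the inequality for $T$ in Theorem~\ref{th:main}(c) hold for all polytopes?
\end{question}

For easily recognizable feasible sets, Example~\ref{ex:factoring} gives only the hardness of factoring.

\begin{question}
Can an NP-hard problem with bounded coordinates and a polynomial membership test be combinatorially equivalent to a polynomially solvable one?
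\end{question}

%
%

\end{document}
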